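\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wkto}{\xrightarrow{wk}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\pu}[1]{\{\!\{#1\}\!\}}

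\title[An Abel--Ruffini theorem for shifted power iteration]{An Abel--Ruffini theorem for shifted power iteration over the Levi-Civita field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the sizes $n$ for which shifts restore the weak convergence of power iteration for all diagonalizable $n\times n$ matrices over the Levi-Civita field $\C$. The shifts and the start vector must be expressible by radicals in the entries of the matrix, their conjugates, the infinitesimal $d$ and a fixed countable set of constants. Convergence refers to the directions of the iterates. An eigenvector can always be obtained for \emph{each} eigenvalue if and only if $n\le 9$. It can always be obtained for \emph{some} eigenvalue if and only if $n\le 9$ or $n\in\{11,13,17,19,23\}$. We also give the answers for rational shifts, for shifts by square roots and for multiple shifts. Further, we prove that finitely many formulas in radicals supply an approximate zero, in the sense of Smale, for some root of every squarefree complex polynomial of degree $n$ if and only if $n\le 9$ or $n\in\{11,13\}$.

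\smallskip
MSC2020: 65F15, 12J15, 12F10, 65H04.
\smallskip

Keywords: power iteration, inverse iteration, QR algorithm, Levi-Civita field, solvability by radicals, approximate zero.
\end{abstract}

\maketitle

\section{Introduction}

Eigenvectors of a matrix with power series entries can be computed by running a classical iteration in the arithmetic of series. Ebker, Muranova and Schmidt \cite{EMS} proved that power iteration over the Levi-Civita field $\C$ converges weakly, and so in every coefficient, for a diagonalizable matrix and a suitable start vector. They assume that one eigenvalue dominates the others already in its complex part. At the end of their paper they mention implementations of inverse iteration and of the QR algorithm.

Over $\mathbb C$ a dominance assumption of this kind is harmless. Every eigenvalue of $A$ becomes dominant for $(A-z)^{-1}$ with a suitable shift $z\in\Q(i)$. Over $\C$ two eigenvalues may be infinitely close, and a shift which distinguishes them has to reproduce their common coefficients \emph{exactly}. We therefore ask for which $n$ the necessary shifts can be obtained from the matrix by field operations and extraction of roots.

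The Abel--Ruffini theorem suggests the answer $n\le4$, but this is wrong. Only the positions of clusters of eigenvalues are needed exactly, and the first obstruction consists of five conjugate pairs. If a single eigenvector is wanted, the answer is not even monotone in $n$. In this paper we answer the question for diagonalizable matrices and for shift polynomials of any fixed degree, Theorem~\ref{thm:main}. For single shifts the result is shown in Table~\ref{table}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Shifts computed by & Each eigenvalue & Some eigenvalue\\ \hline
field operations & $n\le3$ & $n\le3$ or $n=5,7,11$\\ \hline
square roots & $n\le5$ & $n\le5$ or $n=7,11,13$\\ \hline
arbitrary radicals & $n\le9$ & $n\le9$ or $n=11,13,17,19,23$\\ \hline
\end{tabular}
\medskip
\caption{Sizes for which a weakly convergent shifted iteration exists for every diagonalizable matrix over $\C$. The admissible data are specified in Definitions \ref{def:K} and \ref{def:iteration}.}\label{table}
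\end{table}

For the listed sizes, inverse iteration with one fixed shift is enough. For every other size there is a real symmetric matrix $A_0+dA_1$ with simple eigenvalues which defeats all admissible start vectors and all sequences of admissible shifts. In particular, for $n\ge6$ the QR algorithm with Wilkinson's shift need not converge weakly and regularly to a diagonal matrix, Corollary~\ref{cor:QR}, although it converges for all symmetric tridiagonal matrices over $\mathbb R$ \cite{Wilkinson}.

The question has a counterpart without infinitesimals. We show that finitely many formulas in radicals provide a starting point for quadratic convergence of Newton's method to each root of each squarefree complex polynomial of degree $n$ exactly when $n\le9$. For one root they exist exactly when $n\le9$ or $n\in\{11,13\}$, Theorem~\ref{thm:poly}. The sizes $17,19,23$ disappear here, because their shifts require formulas of unbounded length.

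The closest earlier result known to us is due to Sederberg and Chang \cite{SC}, see also \cite{ET}. They separate the real roots of a real polynomial of degree $n$ by the roots of two polynomials whose degrees add up to at most $n-1$. For $n\le9$ this separates real roots by radicals, so the bound $9$ is already present there as a sufficient condition. We are not aware of earlier results on its sharpness, on complex roots, or on the exceptional degrees. Formulas in radicals which approximate a root of a reduced quintic with a fixed accuracy are given in \cite{MY}. Other limitations of root finding were proved by McMullen \cite{McMullen}, for the iteration of one rational map, and by Renegar \cite{Renegar}, for the number of arithmetic operations. Both concern algorithms without radicals. We borrow the action of Galois groups on clusters of roots from \cite{Ax,DDMM}, and an argument with key polynomials from \cite{MacLane}.

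All our statements concern exact arithmetic, and the positive part of Theorem~\ref{thm:main} asserts the existence of shifts, not their cost. The negative part does not restrict methods which adjoin arbitrary algebraic numbers, such as the Newton--Puiseux algorithm \cite{Duval}.

Section 2 fixes the notation and the class of iterations. Section 3 contains auxiliary results on clusters. The main theorem is proved in Section 4. In Section 5 we treat the QR algorithm and complex polynomials. Section 6 gives a lower bound on the length of formulas and two examples.

\section{Preliminaries}

We use the notation of \cite{EMS}. An element of $\R$ (resp.\ $\C$) is a series $a=\sum_{q\in\Q}a[q]d^q$ with real (resp.\ complex) coefficients and left-finite support. The least exponent in the support is $\lambda(a)$, and $\lambda(0)=\infty$. We call $a$ \emph{at most finite} if $\lambda(a)\ge0$, and then $a[0]$ is its \emph{complex part}. The field $\R$ is real closed. The field $\C$ is algebraically closed and complete with respect to the valuation $\lambda$, which defines the strong topology.

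For a non-zero vector, matrix or polynomial $\mathbf v$ we let $\lambda(\mathbf v)$ be the least valuation of its entries, and we put
$$
\ld(\mathbf v)=\bigl(d^{-\lambda(\mathbf v)}\mathbf v\bigr)[0].
$$
The direction of a vector $\x\ne\mathbf0$ is recorded by the projector $\Pi(\x)=\x\x^*/(\x^*\x)$. Note that $\Pi(\x)[0]=\Pi(\ld\x)$.

A sequence is \emph{regular} if the union of the supports of its terms is left-finite. We need only the following facts about weak convergence.

\begin{theorem}[{see \cite[Section 2]{EMS}}]\label{thm:weak}
If $a_k\wkto a$, then $a_k[q]\to a[q]$ for all $q$. For regular sequences the converse holds. Sums and products of regular weakly convergent sequences are regular and converge weakly to the sum and the product of the limits.
\end{theorem}

\begin{definition}
Let $M$ be a subfield of an algebraically closed field $\Omega$ of characteristic zero. Put $M^{(1)}=M$. Let $M^{(2)}$ (resp.\ $M^{(4)}$) be the smallest subfield of $\Omega$ which contains $M$ and all square roots (resp.\ all roots of all orders) of its own elements.
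\end{definition}

Throughout the paper $e\in\{1,2,4\}$.

\begin{lemma}\label{lem:closure}
\hspace{0pt}
\begin{enumerate}[label=$\arabic*.$]
\item Every polynomial of degree at most $e$ over $M^{(e)}$ splits in $M^{(e)}$.
\item The extension $M^{(e)}/M$ is normal. The group of a finite Galois subextension is a $2$-group for $e=2$ and is solvable for $e=4$.
\item If $M=M^{(e)}$, then the field $M\pu t$ of Puiseux series has the same property. For $M\subset\mathbb C$ so has the field $\C_M$ of all elements of $\C$ with coefficients in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two assertions are classical. For the third, write a non-zero series as a monomial times a series with leading term $1$, and use the binomial expansion.
\end{proof}

We fix a countable field of constants $F\subset\mathbb C$ which contains $i$ and is closed under conjugation. The results do not depend on its choice.

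\begin{definition}\label{def:K}
For $A\in\C^{n\times n}$ let $K(A)$ be the field generated by $F$, the powers $d^q$, $q\in\Q$, the entries of $A$ and their conjugates. Put $K_e(A)=K(A)^{(e)}\subset\C$.
\end{definition}

\begin{definition}\label{def:iteration}
Let $K\subset\C$ be a subfield and $s\ge1$. A \emph{shifted iteration of degree $s$ over $K$} for $A$ is a sequence of non-zero vectors with $\x_0\in K^n$ and
$$
\x_k=g_k(A)\,h_k(A)^{-1}\x_{k-1},
$$
where $g_k,h_k\in K[z]$ have degree at most $s$ and $h_k(A)$ is invertible. It \emph{finds} the eigenvalue $\nu$ if $\Pi(\x_k)\wkto\Pi(\w)$ entrywise for an eigenvector $\w$ of $\nu$.
\end{definition}

No rule for the choice of $g_k,h_k$ is prescribed, so they may depend on $A$ and on the previous iterates in any way. The case $s=1$ includes power iteration, inverse iteration and Rayleigh quotient iteration.

\begin{remark}
Our negative results exclude even the convergence $\Pi(\x_k)[0]\to\Pi(\w)[0]$. Hence they exclude the weak convergence of $\x_k/\|\x_k\|$ to an eigenvector, for both norms used in \cite{EMS} and with any correction of phases.
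\end{remark}

The next proposition is a variant of \cite[Theorem 4.3]{EMS} for the matrix $h(A)^{-1}$. We denote by $P_\mu$ the spectral projector of an eigenvalue $\mu$.

\begin{proposition}\label{prop:conv}
Let $A$ be diagonalizable, $\nu$ an eigenvalue, and $h$ a polynomial with $h(A)$ invertible. Let $\x\in\C^n$, and assume that
\begin{enumerate}[label=(\roman*)]
\item for each eigenvalue $\mu\ne\nu$ the ratio $h(\nu)/h(\mu)$ is at most finite and its complex part has modulus less than $1$,
\item all $P_\mu\x$ are at most finite and $(P_\nu\x)[0]\ne\mathbf0$.
\end{enumerate}
Then $\x_k=h(A)^{-k}\x$ finds $\nu$, and the Rayleigh quotients $\x_k^*A\x_k/\x_k^*\x_k$ converge weakly to $\nu$.
\end{proposition}

\begin{proof}
Put $\w=P_\nu\x$ and
$$
\y_k=h(\nu)^k\x_k=\w+\sum_{\mu\ne\nu}\Bigl(\frac{h(\nu)}{h(\mu)}\Bigr)^kP_\mu\x.
$$
The supports of the ratios and of the vectors $P_\mu\x$ generate a left-finite additive monoid. The series supported in it form a ring, in which every element with non-zero complex part is invertible. Each coefficient of a product or of such an inverse depends continuously on finitely many coefficients of the arguments.

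If $a$ lies in this ring and $|a[0]|<1$, then $a^k[q]$ is a fixed linear combination of finitely many terms $\binom kj a[0]^{k-j}$, so it tends to $0$. Thus $\y_k\to\w$ and $\Pi(\x_k)=\Pi(\y_k)\to\Pi(\w)$ in every coefficient. These sequences are regular, and the Rayleigh quotient equals $\tr(A\Pi(\x_k))$. Theorem~\ref{thm:weak} completes the proof.
\end{proof}

\section{Properties of clusters}

In this section we show that a cluster with few conjugates can be resolved by a polynomial of small degree. Theorem~\ref{thm:gap} is used for matrices over $\C$, and Lemma~\ref{lem:key} for complex polynomials.

Let $\Omega$ be an algebraically closed valued field with valuation ring $\OO$ and residue field $\mathbb C$, for example $\Omega=\C$. A \emph{ball} is a set $c+\delta\OO$ with $\delta\ne0$. Two balls are disjoint or nested. Since non-zero integers are units of $\OO$, a ball contains the mean of any finite set of its points.

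\begin{definition}
Let $Z\subset\Omega$ be finite, $|Z|\ge2$. A \emph{cluster} is an intersection of $Z$ with a ball, provided it has at least two elements. We write $B(Y)$ for the smallest ball containing a cluster $Y$, and $Y_\nu$ for the smallest cluster containing $\nu\in Z$.
\end{definition}

Clusters are disjoint or nested. Therefore
\begin{equation}\label{eq:partition}
\text{the maximal sets among the $Y_\nu$, $\nu\in Z$, form a partition of $Z$.}
\end{equation}

Now let $A\in\C^{n\times n}$ be diagonalizable and not scalar, and let $Z$ be its spectrum. Put $K=K_e(A)$, let $\widehat K$ be the closure of $K$ in the strong topology, and let $G=\Gal(\widehat K(Z)/\widehat K)$. The valuation of the complete field $\widehat K$ has only one extension to $\widehat K(Z)$. Hence $G$ preserves $\lambda$ and permutes the clusters, and $\alpha Y_\nu=Y_{\alpha\nu}$ for $\alpha\in G$. We denote by $o(Y)$ the number of clusters in the orbit of $Y$.

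\begin{lemma}\label{lem:orbits}
Let $Y$ be a cluster and let $c$ be the mean of its points.
\begin{enumerate}[label=$\arabic*.$]
\item Different clusters in the orbit of $Y$ are disjoint. If $Y'\supset Y$ is a cluster, then $o(Y')\le o(Y)$.
\item The minimal polynomial of $c$ over $\widehat K$ has degree $o(Y)$, and $c$ is its only root in $B(Y)$.
\item If $o(Y)\le e$, then $o(Y)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The balls $B(\alpha Y)$, $\alpha\in G$, have the same radius, so any two are equal or disjoint. If $\alpha Y=Y$, then $\alpha Y'$ meets $Y'$, and therefore $\alpha Y'=Y'$.

2. The conjugate $\alpha c$ is the mean of $\alpha Y$ and lies in $B(\alpha Y)$. So there is exactly one conjugate of $c$ in each of these $o(Y)$ balls.

3. Let $\varphi$ be the minimal polynomial of $c$. Choose monic $\varphi_j\in K[z]$ of the same degree which converge strongly to $\varphi$. They split in $K$ by Lemma~\ref{lem:closure}, and $\varphi_j(c)\to0$. Hence suitable roots of the $\varphi_j$ converge strongly to $c$, and $c\in\widehat K$.
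\end{proof}

\begin{theorem}\label{thm:gap}
Let $\nu\in Z$ and $o(Y_\nu)\le s$. Then there are $h\in K[z]$ of degree at most $s$ and $\x\in K^n$ which satisfy the assumptions of Proposition~\ref{prop:conv}.
\end{theorem}

\begin{proof}
We first separate $\nu$ from one eigenvalue $\mu\ne\nu$. Put $r=\lambda(\mu-\nu)$ and $Y=Z\cap(\nu+d^r\OO)$. Then $B(Y)=\nu+d^r\OO$ and $Y\supset Y_\nu$. By Lemma~\ref{lem:orbits} the mean $c$ of $Y$ has a minimal polynomial $\varphi=(z-c)\psi$ of degree at most $s$, where $\psi$ has no root in $B(Y)$. For each root $c'$ of $\psi$ the number
$$
\frac{\mu-c'}{\nu-c'}=1+\frac{\mu-\nu}{\nu-c'}
$$
is at most finite with complex part $1$. So the same holds for $\psi(\mu)/\psi(\nu)$. Put $h_\mu=d^{-r-\lambda(\psi(\nu))}\varphi$. Then $h_\mu(\nu)$ and $h_\mu(\mu)$ are at most finite, and
$$
\bigl(h_\mu(\mu)-h_\mu(\nu)\bigr)[0]=\ld(\mu-\nu)\,\ld(\psi(\nu))\ne0.
$$
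These properties survive a strongly small change of the coefficients, so we may assume $h_\mu\in K[z]$.

Next, consider $h_0=\sum_{\mu\ne\nu}t_\mu h_\mu$ with rational $t_\mu$. The value $h_0(\nu)$ is at most finite. For a fixed $\mu\ne\nu$, the tuples with $\lambda(h_0(\mu)-h_0(\nu))>0$ form a $\Q$-subspace, which is proper by the choice of $h_\mu$. Choose a tuple outside these finitely many subspaces. Then each $h_0(\mu)$ is either infinitely large, or at most finite with complex part different from $h_0(\nu)[0]$. Take $\gamma\in\Q(i)$ sufficiently close to $h_0(\nu)[0]$ but not equal to it. The polynomial $h=h_0-\gamma$ has no root in $Z$ and satisfies (i).

It remains to choose $\x$. The projectors are Lagrange polynomials in $A$, so $\alpha P_\mu=P_{\alpha\mu}$ for $\alpha\in G$. Take a standard basis vector $\e_j$ with $P_\nu\e_j\ne\mathbf0$ and put
$$
\y=d^{-\lambda(P_\nu\e_j)}\sum_{\mu\in G\nu}P_\mu\e_j.
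$$
This vector is fixed by $G$, so it lies in $\widehat K^n$. As $G$ preserves $\lambda$, we have $\lambda(P_\mu\y)=0$ for $\mu\in G\nu$, while $P_\mu\y=\mathbf0$ otherwise. Every $\x\in K^n$ sufficiently close to $\y$ satisfies (ii).
\end{proof}

For complex polynomials we need a substitute for Lemma~\ref{lem:orbits} which uses no completion and holds for valuations of any rank.

\begin{definition}
Let $p$ be a polynomial of degree $n\ge1$. For a non-constant polynomial $\varphi$ write $p=\sum_ja_j\varphi^j$ with $\deg a_j<\deg\varphi$. Let $\mathcal D(p)$ be the smallest set which contains $p$ and, together with each member $\varphi$, all non-constant polynomials among $\varphi'$ and these $a_j$.
\end{definition}

The degree drops at each step. Hence the size of $\mathcal D(p)$, and the number of field operations needed to compute it, are bounded in terms of $n$. The proof of the next lemma adapts MacLane's use of a polynomial of least degree \cite{MacLane} to this finite set.

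\begin{lemma}\label{lem:key}
Let a ball $B\subset\Omega$ contain exactly $b\ge1$ roots of a polynomial $p\in\Omega[z]$ of degree $n$. Then some $\varphi\in\mathcal D(p)$ of degree at most $n/b$ has a root in $B$.
\end{lemma}

\begin{proof}
Let $B=c+\delta\OO$. For $f\ne0$ divide $f(c+\delta y)$ by a coefficient of least valuation, and let $\tilde f\in\mathbb C[y]$ be the residue. It is defined up to a non-zero factor and is multiplicative in $f$. Splitting $f$ into linear factors shows that $\deg\tilde f$ is the number of roots of $f$ in $B$.

Choose $\varphi\in\mathcal D(p)$ of least degree with a root in $B$. The residue field has characteristic zero, so the residue of $\varphi'$ is proportional to the derivative of $\tilde\varphi$. Since $\varphi'$ has no root in $B$, we get $\deg\tilde\varphi=1$. The non-zero $a_j$ have no root in $B$ either. Hence the residue of a non-zero term $a_j\varphi^j$ has degree exactly $j$. Polynomials of different degrees cannot cancel, so $\tilde p$ is a linear combination of these residues. Therefore
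$$
b=\deg\tilde p\le\max\{j\mid a_j\ne0\}\le n/\deg\varphi.\qedhere
$$
\end{proof}

\section{Shifted iteration algorithm}

In this section we prove the main result, Theorem~\ref{thm:main}. We begin with the obstruction and then construct matrices to which it applies.

\begin{lemma}\label{lem:obstruction}
Let $M\subset\mathbb C$ be a field and $A'=A_0+dA_1$, where $A_0,A_1$ are real symmetric matrices over $M$. For an eigenvalue $\theta$ of $A_0$ let $E_\theta$ be its spectral projector. Assume that for every $\theta$
\begin{enumerate}[label=(\alph*)]
\item $[M(\theta):M]>s$,
\item the restriction of $E_\theta A_1$ to the range of $E_\theta$ has no eigenvalue in $M(\theta)$.
\end{enumerate}
Let $A=A'\oplus A''$, where $A''$ may be empty and has no eigenvalue in common with $A'$. Let $\w$ be an eigenvector of $A$ for an eigenvalue $\nu$ of $A'$. Then no shifted iteration of degree $s$ over $\C_M$ satisfies $\Pi(\x_k)[0]\to\Pi(\w)[0]$.
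\end{lemma}

\begin{proof}
Assume the contrary. Write $\w=(\w',\mathbf0)$, scaled so that $\lambda(\w')=0$, and put $\mathbf u=\w'[0]$. Let $\x_k'$ be the first block of $\x_k$. For large $k$ the first block of $\ld\x_k$ is non-zero, and hence equals $\ld\x_k'$. So $\x_0'\ne\mathbf0$, and the complex lines spanned by $\ld\x_k'$ converge to the line spanned by $\mathbf u$.

Let $g\ne0$ be a polynomial over $\C_M$ of degree at most $s$. The matrix $d^{-\lambda(g)}g(A')$ is at most finite with complex part $(\ld g)(A_0)$, which is invertible by (a). Consequently
\begin{equation}\label{eq:ld}
\ld\x_k'=r_k(A_0)\ld\x_0'
\end{equation}
for rational functions $r_k$ without zeros or poles in the spectrum of $A_0$.

The equation $A'\w'=\nu\w'$ shows that $\nu$ is at most finite and that $A_0\mathbf u=\theta\mathbf u$, where $\theta=\nu[0]$. The projector $E_\theta$ has entries in $M(\theta)$, and so has the vector $\mathbf v=E_\theta\ld\x_0'$. By \eqref{eq:ld} all vectors $E_\theta\ld\x_k'$ are multiples of $\mathbf v$. Passing to the limit, we see that $\mathbf u=E_\theta\mathbf u$ is a non-zero multiple of $\mathbf v$.

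On the other hand, applying $E_\theta$ to $A'\w'=\nu\w'$ gives
$$
E_\theta A_1\w'=\frac{\nu-\theta}{d}\,E_\theta\w'.
$$
Since $\lambda(E_\theta\w')=0$, the scalar on the right is at most finite. Let $y$ be its complex part. Then $E_\theta A_1\mathbf u=y\mathbf u$, hence $E_\theta A_1\mathbf v=y\mathbf v$ and $y\in M(\theta)$. This contradicts (b).
\end{proof}

Let $a>e$ and $b\ge2$ be integers, and let $\theta_1,\dots,\theta_a$ be algebraically independent real numbers. We define a real symmetric $a\times a$ matrix $S$ as follows. If $a=2$, which forces $e=1$, put
$$
S=\begin{pmatrix}\theta_1-\theta_1^{-1}&1\\1&0\end{pmatrix}.
$$
Its eigenvalues are $\theta_1$ and $-\theta_1^{-1}$. If $a\ge3$, equip $\mathbb R[z]/\bigl(\prod_j(z-\theta_j)\bigr)$ with the scalar product $\sum_jf(\theta_j)g(\theta_j)$, and orthonormalize $1,z,\dots,z^{a-1}$. Let $S$ be the matrix of multiplication by $z$ in this basis. Its eigenvalues are the $\theta_j$. Its entries are obtained from symmetric polynomials in the $\theta_j$ by field operations and square roots.

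Let $J$ be the $b\times b$ matrix with ones next to the diagonal and zeros elsewhere. Put
\begin{equation}\label{eq:block}
A_{a,b}=A_0+dA_1,\qquad A_0=S\otimes I,\qquad A_1=I\otimes J+S\otimes\e_1\e_1^{\mathrm T}.
\end{equation}
On the $\theta$-eigenspace of $A_0$ the matrix $A_1$ acts as $J+\theta\e_1\e_1^{\mathrm T}$. Its characteristic polynomial is $U_b-\theta U_{b-1}$, where $U_0=1$, $U_1=y$ and $U_{j+1}=yU_j-U_{j-1}$. The recurrence shows that $U_b$ and $U_{b-1}$ are coprime. Hence $U_b-\theta U_{b-1}$ is irreducible over $F'(\theta)$ whenever $\theta$ is transcendental over a field $F'$. In particular, $A_{a,b}$ has $ab$ different eigenvalues $\theta+dy$.

\begin{lemma}\label{lem:block}
Let $\theta_1,\dots,\theta_a$ be algebraically independent over an algebraically closed field $F'\subset\mathbb C$, and let $a>\max(e,s)$. Let $F'(S)$ be generated over $F'$ by the entries of $S$. Then $A_{a,b}$ satisfies {\rm(a)} and {\rm(b)} of Lemma~\ref{lem:obstruction} with $M=F'(S)^{(e)}$.
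\end{lemma}

\begin{proof}
If $a=2$, then $M=F'(\theta_1-\theta_1^{-1})$, and $M(\theta)=F'(\theta)$ has degree $2$ over $M$ for both eigenvalues $\theta$. This gives (a), and the irreducibility just noted gives (b).

Let $a\ge3$. Let $M_0$ be the field of symmetric rational functions of the $\theta_j$ over $F'$, and put $M^*=M_0^{(\max(e,2))}$. Then $M\subset M^*$, so it suffices to prove (a) and (b) for $M^*$.

Let $N_j$ be the splitting field of $U_b-\theta_jU_{b-1}$ over $F'(\theta_j)$. These extensions are isomorphic over $F'$, and their Galois group $\Delta$ is transitive on the $b$ roots. The $N_j$ are linearly disjoint over $F'$, because $F'$ is algebraically closed and the $\theta_j$ are independent. Thus their compositum $N$ is a Galois extension of $M_0$ whose group contains $\Delta^a\rtimes\mathfrak S_a$.

Put $H=\Gal(N/N\cap M^*)$. By Lemma~\ref{lem:closure} it is a normal subgroup of $\Gal(N/M_0)$. The quotient is a $2$-group if $e\le2$. It is solvable if $e=4$, and then $a\ge5$. The alternating group $\mathfrak A_a$ is generated by $3$-cycles, and it is perfect for $a\ge5$. So $\mathfrak A_a\subset H$ in both cases. Every element of $H$ extends to an automorphism of $NM^*$ over $M^*$. Since $\mathfrak A_a$ is transitive, each $\theta_j$ has degree $a$ over $M^*$, which proves (a).

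Let $y$ be a root of $U_b-\theta_jU_{b-1}$. Choose $\alpha$ in the $j$-th factor of $\Delta^a$ with $\alpha y\ne y$, and choose $\beta\in\mathfrak A_a$ which moves $j$. The commutator $\alpha\beta\alpha^{-1}\beta^{-1}$ belongs to $H$, as $H$ is normal. It acts on $N_j$ as $\alpha$, because $\beta\alpha^{-1}\beta^{-1}$ lies in another factor of $\Delta^a$. So it fixes $\theta_j$ and moves $y$. Hence $y\notin M^*(\theta_j)$, which proves (b).
\end{proof}

\begin{definition}
For $m\ge2$ let $\mathcal S_m$ be the set of all sums $a_1b_1+\dots+a_lb_l$ with $l\ge1$ and integers $a_j\ge m$, $b_j\ge2$.
\end{definition}

\begin{theorem}[Shifted iteration]\label{thm:main}
Let $e\in\{1,2,4\}$, $s\ge1$ and $m=\max(e,s)+1$. Consider shifted iterations of degree $s$ over $K_e(A)$.
\begin{enumerate}[label=$\arabic*.$]
\item Each eigenvalue of every diagonalizable $A\in\C^{n\times n}$ is found by such an iteration if and only if $n<2m$.
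\item Some eigenvalue of every diagonalizable $A\in\C^{n\times n}$ is found by such an iteration if and only if $n\notin\mathcal S_m$.
\end{enumerate}
In the positive cases one can take $\x_k=h(A)^{-k}\x_0$, and the Rayleigh quotients converge weakly to the eigenvalue. In the negative cases there is a counterexample $A_0+dA_1$ with real symmetric $A_0,A_1$ and with simple eigenvalues. In part $1$ its largest eigenvalue is not found.
\end{theorem}

\begin{proof}
We start with the positive cases. Scalar matrices are trivial, so we use the notation of Section 3. If $o(Y_\nu)<m$, then $o(Y_\nu)\le s$ by part 3 of Lemma~\ref{lem:orbits}. In this case $\nu$ is found, by Theorem~\ref{thm:gap} and Proposition~\ref{prop:conv}.

The conjugates of $Y_\nu$ are disjoint and have at least two elements each. Hence $o(Y_\nu)\le n/2$, and for $n<2m$ each eigenvalue is found.

Suppose that no eigenvalue is found. Then $o(Y_\nu)\ge m$ for all $\nu$. The group $G$ permutes the parts of the partition \eqref{eq:partition} and preserves multiplicities of eigenvalues. So each orbit consists of $a\ge m$ parts, each containing the same number $b\ge2$ of eigenvalues, counted with multiplicity. Summing over the orbits gives $n\in\mathcal S_m$.

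We turn to the negative cases. Let $n=\sum_ja_jb_j\in\mathcal S_m$ and $A=\bigoplus_jA_{a_j,b_j}$. We choose the parameters of all blocks algebraically independent over $F$, which is possible since $F$ is countable. All eigenvalues of $A$ are then simple. Fix one block, and let $F'$ be the algebraic closure of the field generated by $F$ and the parameters of the other blocks. For the field $M$ of Lemma~\ref{lem:block} we have $K(A)\subset\C_M$, and so $K_e(A)\subset\C_M$ by Lemma~\ref{lem:closure}. By Lemma~\ref{lem:obstruction} no eigenvalue of this block is found. The block was arbitrary, which proves part 2.

Finally, for $n\ge2m$ take
\begin{equation}\label{eq:padded}
A=A_{m,2}\oplus\diag(1,2,\dots,n-2m),
\end{equation}
with parameters $\theta_j>n$ algebraically independent over $F$. By the same argument no eigenvalue of the first block is found, and the largest eigenvalue of $A$ belongs to this block.
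\end{proof}

\begin{remark}
The even members of $\mathcal S_m$ are the even numbers $n\ge2m$. The odd members of $\mathcal S_2$ are $9$ and all odd $n\ge13$. Those of $\mathcal S_3$ are $9$ and all odd $n\ge15$. Those of $\mathcal S_5$ are $15$, $21$ and all odd $n\ge25$. For $s=1$ this gives Table~\ref{table}. For $n\ge10$ the least degree $s$ which serves all eigenvalues of all diagonalizable matrices is $\lfloor n/2\rfloor$, with or without radicals.
\end{remark}

\section{Applications to the QR algorithm and to complex polynomials}

The QR algorithm with shift polynomials $g_k\ne0$ starts from $T_0=V_0^*AV_0$. Here $V_0$ is unitary and $V_0\e_1=\e_1$, which allows the usual reduction to tridiagonal form. It factors $g_k(T_{k-1})=Q_kR_k$, with $Q_k$ unitary and $R_k$ upper triangular, and puts $T_k=Q_k^*T_{k-1}Q_k$.

\begin{corollary}\label{cor:QR}
Let $m=\max(e,s)+1$, $n\ge2m$, and let $A$ be the symmetric matrix \eqref{eq:padded}. If all $g_k$ have degree at most $s$ and coefficients in $K_e(A)$, then $(T_k)$ is not a regular sequence converging weakly to a diagonal matrix.
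\end{corollary}

The Rayleigh, Wilkinson and Francis strategies have $e=2$ and $s\le2$, so the corollary applies to them for $n\ge6$. For $n\ge10$ it applies to all single shifts by radicals.

\begin{proof}
Put $V_k=V_0Q_1\cdots Q_k$. Then $T_k=V_k^*AV_k$ and $g_k(A)V_{k-1}=V_kR_k$. The vector $\x_k=g_k(A)\cdots g_1(A)\e_1$ is therefore a multiple of $V_k\e_1$. It lies in the first block, and it is non-zero because each $g_j(A_{m,2})$ is invertible, as in the proof of Lemma~\ref{lem:obstruction}.

Assume that $(T_k)$ is regular and $T_k\wkto T$ with $T$ diagonal. By Theorem~\ref{thm:weak}, $f(T_k)\wkto f(T)$ for every $f\in\C[z]$. Taking the characteristic polynomial of $A$ shows that $\nu=T_{11}$ is an eigenvalue of $A$. Let $\w$ be its eigenvector, and let $f$ be the Lagrange polynomial with $f(A)=\Pi(\w)$. Then
$$
\tr\bigl(\Pi(\w)\Pi(\x_k)\bigr)=f(T_k)_{11}\wkto f(\nu)=1.
$$
Hence $\w$ lies in the first block and $\Pi(\x_k)[0]\to\Pi(\w)[0]$. This contradicts Lemmas \ref{lem:obstruction} and \ref{lem:block}.
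\end{proof}

We now ask for finitely many formulas which serve all complex polynomials of a given degree $n\ge2$.

\begin{definition}
A \emph{radical program} of length $T$ is a list of $T$ instructions, applied to a monic polynomial $p$ of degree $n$. Each instruction produces a complex constant, a coefficient of $p$, the result of a field operation on earlier numbers, the conjugate of an earlier number, or a root of a prescribed order of an earlier number. The \emph{outputs} at $p$ are all values of the last number which arise from some choice of the roots without a division by zero.
\end{definition}

An algorithm which uses a bounded number of such operations and of comparisons always returns an output of one of finitely many radical programs.

\begin{definition}
Let $\zeta$ be a root of a squarefree $p\in\mathbb C[z]$, and let $\sep(\zeta)$ be its distance to the nearest other root. For $\kappa>0$ we call $z$ a \emph{$\kappa$-approximation} of $\zeta$ if $|z-\zeta|\le\kappa\sep(\zeta)$. We call $z$ an \emph{approximate zero} for $\zeta$ if its Newton iterates $z_k$ are defined and $|z_k-\zeta|\le2^{1-2^k}|z-\zeta|$ for all $k$.
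\end{definition}

By Smale's $\gamma$-theorem \cite[Chapter 8, Theorem 1]{BCSS}, $z$ is an approximate zero for $\zeta$ if
$$
|z-\zeta|\,\max_{j\ge2}\left|\frac{p^{(j)}(\zeta)}{j!\,p'(\zeta)}\right|^{1/(j-1)}\le\frac{3-\sqrt7}2.
$$
The quotient is the $(j-1)$-th elementary symmetric function of the numbers $1/(\zeta-\zeta')$, where $\zeta'$ runs over the other roots. So the maximum is at most $n/\sep(\zeta)$, and every $\frac1{6n}$-approximation is an approximate zero.

Write $p_j=p^{(j)}/j!$. The formulas we use are
\begin{equation}\label{eq:formula}
z=c+\gamma\left(\frac{p_j(c)}{p_l(c)}\right)^{1/(l-j)},\qquad 0\le j<l\le n,
\end{equation}
where $c$ is a root of a member of $\mathcal D(p)$ of degree at most $4$. If $\gamma$ ranges over a finite set, these numbers are outputs of finitely many radical programs, by the formulas of Cardano and Ferrari.

\begin{proposition}\label{prop:formulas}
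Let $\kappa>0$, and let $n\le9$ or $n\in\{11,13\}$. There is a finite set $\Gamma\subset\Q(i)$ such that, for every monic squarefree $p\in\mathbb C[z]$ of degree $n$, the numbers \eqref{eq:formula} with $\gamma\in\Gamma$ include a $\kappa$-approximation of some root. For $n\le9$ they include one of each root.
\end{proposition}

\begin{proof}
Suppose not. Exhaust $\Q(i)$ by an increasing sequence of finite sets, and choose a counterexample for each of them. Let $\Omega$ be an ultrapower of $\mathbb C$ along a free ultrafilter on $\mathbb N$. Its elements which are bounded by a real number form a valuation ring $\OO$ with residue field $\mathbb C$. The counterexamples define a monic squarefree $p\in\Omega[z]$ of degree $n$. For a fixed $\gamma$, the existence of a $\kappa$-approximation \eqref{eq:formula} of a root is a first-order condition on real and imaginary parts. By \L o\'s's theorem, no $\gamma\in\Q(i)$ works for a certain root of $p$ if $n\le9$, and none works for any root if $n\in\{11,13\}$.

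Among these roots there is a $\zeta$ with $n<5|Y_\zeta|$. For $n\le9$ this holds since $|Y_\zeta|\ge2$. For $n\in\{11,13\}$ some part of the partition \eqref{eq:partition} has odd size, and so has at least three elements.

Let $\zeta+\delta$ be the root nearest to $\zeta$. Then $B(Y_\zeta)=\zeta+\delta\OO$. By Lemma~\ref{lem:key} this ball contains a root $c$ of a member of $\mathcal D(p)$ of degree at most $4$. The residue $\tilde p$ of $p(c+\delta y)$ has two roots which differ by $1$, so it is not a monomial. Hence there are $j<l$ such that $p_j(c)\delta^j$ and $p_l(c)\delta^l$ are non-zero and have the same valuation. For any $(l-j)$-th root $\rho$ of $p_j(c)/p_l(c)$, the quotient $\rho/\delta$ is then a unit of $\OO$. Thus $(\zeta-c)/\rho\in\OO$, and some $\gamma\in\Q(i)$ satisfies
$$
|\gamma-(\zeta-c)/\rho|<\kappa|\delta/\rho|.
$$
So $c+\gamma\rho$ is a $\kappa$-approximation of $\zeta$, a contradiction.
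\end{proof}

The counterexamples use two scales. Let $F_1\subset\mathbb C$ be a field closed under conjugation. Let $f\in F_1[z]$ be a monic quintic with five different real roots, none of which lies in $F_1^{(4)}$. For $a\ge5$ put $u=f\prod_{j=3}^{a-3}(z-j)$, which is squarefree of degree $a$. Define a polynomial of degree $n$ by
\begin{equation}\label{eq:family}
p_{t,\tau}=v\cdot\bigl((u+t)^2-\tau^2\bigr),\qquad
v=\begin{cases}
1,& n=2a\ge10,\\
f,& n=2a+5\ge15,\\
z\ \text{ or }\ z^3-z,& n=11\text{ or }13,\ a=5.
\end{cases}
\end{equation}
For small $0<\tau<t$ it has $n$ different real roots. We call all its roots \emph{clustered}, except for the roots of $v$ in the last case. Consider the condition
\begin{equation}\label{eq:star}
|f(z)|^4\le t\qquad\text{or}\qquad|u(z)+t|^4\le\tau.
\end{equation}

\begin{lemma}\label{lem:newton}
Fix $n$, $f$ and $\kappa$. There is $k_0$ such that the following holds for all sufficiently small $0<\tau<t$ and every clustered root $\zeta$ of $p_{t,\tau}$. Every $\kappa$-approximation of $\zeta$ satisfies \eqref{eq:star}, and so does the $k_0$-th Newton iterate of every approximate zero for $\zeta$.
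\end{lemma}

\begin{proof}
All constants below are independent of $t$ and $\tau$. The root $\zeta$ is close to a root $\theta$ of $u$. Put $w=t$ if $f(\theta)=0$, and $w=\tau$ otherwise. Two or three roots of $p_{t,\tau}$, including $\zeta$, lie within $O(w)$ of $\zeta$. The others stay at a distance bounded from below. If $|z-\zeta|\le\sqrt w$, then $f(z)=O(\sqrt t)$ in the first case and $u(z)+t=O(\sqrt\tau)$ in the second, so \eqref{eq:star} holds. Since $\sep(\zeta)=O(w)$, this proves the first assertion.

The Newton map $\mathcal N$ satisfies
$$
\mathcal N(z)-\zeta=(z-\zeta)\Bigl(1-\frac1{\Sigma(z)}\Bigr),\qquad\Sigma(z)=\sum_{\zeta'}\frac{z-\zeta}{z-\zeta'},
$$
where $\zeta'$ runs over all roots. For large $|z|$ the sum is close to $n$, so $|\mathcal N(z)-\zeta|>\frac12|z-\zeta|$. Hence approximate zeros satisfy $|z-\zeta|\le c_0$ for a constant $c_0$. Further, there are $c_1,c_2>0$ such that $\Sigma(z)$ is within $\frac12$ of $2$ or of $3$ whenever $c_1w\le|z-\zeta|\le c_2$. In this annulus $|\mathcal N(z)-\zeta|\ge\frac13|z-\zeta|$.

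Choose $k_0$ with $2^{1-2^{k_0}}c_0\le c_2$. Then the iterates of an approximate zero satisfy $|z_k-\zeta|\le c_2$ for all $k\ge k_0$. Assume $|z_{k_0}-\zeta|>\sqrt w$, and put $l=\lfloor\log_3(1/(c_1\sqrt w))\rfloor$. By induction, $|z_{k_0+j}-\zeta|\ge3^{-j}\sqrt w\ge c_1w$ for $j\le l$. Thus $c_1w\le2^{1-2^l}c_0$. This is false for small $w$, because $2^l$ grows like a positive power of $1/w$. Hence $|z_{k_0}-\zeta|\le\sqrt w$.
\end{proof}

\begin{lemma}\label{lem:twoscale}
Regard $t$ and $\tau$ as the positive infinitesimals of the real closed field $\mathbb R\pu t\pu\tau$. A radical program with constants in $F_1$ has no output at $p_{t,\tau}$ which satisfies \eqref{eq:star}.
\end{lemma}

\begin{proof}
Put $M_0=F_1^{(4)}\subset\mathbb C$ and $M_1=F_1(t)^{(4)}\subset\mathbb C\pu t$. Both are closed under conjugation. By Lemma~\ref{lem:closure} we have $M_1\subset M_0\pu t$, and every output $z$ lies in $M_1\pu\tau$.

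Assume \eqref{eq:star}. Then $z$ is bounded by a real number. So it contains no negative powers of $\tau$, and its coefficient $z'\in M_1$ at $\tau^0$ contains no negative powers of $t$. If $|f(z)|^4\le t$, then the constant term of $z'$ is a root of $f$ in $M_0$, which is impossible.

If $|u(z)+t|^4\le\tau$, then $u(z')+t=0$. The polynomial $u+t$ is irreducible over $F_1(t)$, and $M_1/F_1(t)$ is normal. Hence all roots of $u+t$ lie in $M_1\subset M_0\pu t$. Their constant terms are the roots of $u$, among which are the roots of $f$. This is again impossible.
\end{proof}

\begin{theorem}[Approximate zeros by radicals]\label{thm:poly}
Let $n\ge2$, and let $p$ range over the monic squarefree complex polynomials of degree $n$.
\begin{enumerate}[label=$\arabic*.$]
\item A finite set of radical programs whose outputs at every $p$ include an approximate zero for each root exists if and only if $n\le9$.
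\item A finite set of radical programs whose outputs at every $p$ include an approximate zero for some root exists if and only if $n\le9$ or $n\in\{11,13\}$.
\end{enumerate}
Both statements remain true for $\kappa$-approximations with any fixed $\kappa>0$, and also if $p$ is required to have only real roots.
\end{theorem}

\begin{proof}
Existence follows from Proposition~\ref{prop:formulas} and the $\gamma$-theorem.

Suppose that such a set exists for an excluded $n$. Let $F_0$ be generated by its constants and their conjugates. Let the roots of $f$ be five real numbers which are algebraically independent over $F_0$, and let $F_1$ be generated by $F_0$ and the coefficients of $f$. The Galois group of $f$ over $F_1$ is $\mathfrak S_5$, so no root of $f$ lies in $F_1^{(4)}$.

In the case of approximate zeros, append $k_0$ Newton steps to each program. By Lemma~\ref{lem:newton}, for all small real $0<\tau<t$ some program has an output at $p_{t,\tau}$ which satisfies \eqref{eq:star}. By quantifier elimination this property of $(t,\tau)$ is determined, in every real closed field containing $\mathbb R$, by the signs of finitely many non-zero polynomials $\Phi\in\mathbb R[t,\tau]$.

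Order the monomials first by the power of $\tau$ and then by the power of $t$. In $\mathbb R\pu t\pu\tau$ the sign of $\Phi$ is that of its lowest term. If $N\ge2$ exceeds the degrees of all $\Phi$, the same signs occur at the real point $(t,t^N)$ for small $t>0$. So the property holds in $\mathbb R\pu t\pu\tau$, contrary to Lemma~\ref{lem:twoscale}.
\end{proof}

\section{Complexity and examples}

We now make the last argument quantitative. From here on $F_1=\Q(i)$ and
$$
f=z^5-5z^3+4z-1.
$$
The signs of $f$ alternate at $-2,-\frac32,0,\frac12,1,3$, so its roots are real. It is irreducible modulo $2$. Modulo $11$ it has exactly two roots, $-3$ and $5$, and both are simple. Hence its Galois group contains a $5$-cycle and a $3$-cycle, and so contains $\mathfrak A_5$. Thus no root of $f$ lies in $F_1^{(4)}$.

\begin{proposition}\label{prop:length}
Fix $n\in\{10,12\}$ or $n\ge14$, and fix $D\ge2$. There is $c>0$ such that for every sufficiently small $\delta>0$ some monic $p\in\Q[z]$ of degree $n$ has the following properties. Its roots lie in $[-n,n]$ at mutual distances at least $\delta$. No radical program with constants $0,1,i$, roots of order at most $D$ and length at most $c\log\log(1/\delta)$ outputs an approximate zero of $p$.
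\end{proposition}

\begin{proof}
Take a program of length at most $T$ and append $k_0$ Newton steps. The existence of an output at $p_{t,\tau}$ satisfying \eqref{eq:star} is an existential formula with $O(T)$ bound variables. Its polynomials have bounded degrees and bounded integer coefficients. By effective quantifier elimination \cite[Theorem 14.16]{BPR}, it is equivalent to a sign condition on polynomials $\Phi\in\mathbb Z[t,\tau]$ whose degrees and coefficient bit sizes are at most $H=2^{O(T)}$. The bound $H$ is the same for all these programs, and we may assume that it is large.

At $t=2^{-H-2}$, $\tau=t^{H+1}$, every such $\Phi\ne0$ has the sign of its lowest term. By Lemmas \ref{lem:newton} and \ref{lem:twoscale}, none of the programs outputs an approximate zero of this $p_{t,\tau}$. The distances between its roots are at least a constant multiple of $\tau$, and $\tau\ge2^{-2^{O(T)}}$. It remains to take $T=\lfloor c\log\log(1/\delta)\rfloor$ with $c$ small.
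\end{proof}

This order of growth matches Renegar's algorithm \cite{Renegar}, which for fixed $n$ and bounded roots approximates all roots within $\delta/(6n)$ by $O(\log\log(1/\delta))$ arithmetic operations and comparisons. For the remaining degrees the length needed for one root is bounded, by Theorem~\ref{thm:poly}.

\begin{example}
Let $F=\Q(i)$, and let $A$ be the $10\times10$ companion matrix of $f^2-d^2$. Its eigenvalues form five pairs $\nu_\pm=\theta\pm d/f'(\theta)+\cdots$, where $f(\theta)=0$. All coefficients of a shift $z\in K_4(A)$ lie in $\Q^{(4)}$, so $\lambda(z-\theta)\le0$. Hence $(\nu_+-z)/(\nu_--z)$ has complex part $1$. No such shift gives $(A-z)^{-1}$ the dominance required in \cite{EMS}.
\end{example}

\begin{example}
This example explains why $17$ occurs in Table~\ref{table} but not in Theorem~\ref{thm:poly}. Let $u=(z-3)f$ and $N\ge2$, and let $A$ be the $17\times17$ companion matrix of
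$$
p_{d,d^N}=f\cdot\bigl((u+d)^2-d^{2N}\bigr).
$$
Fifteen eigenvalues form five triples near the roots of $f$. Since $u'(3)=119$, the other two are $\eta\pm d^N/119+\cdots$, where $\eta\in\Q[[d]]$ is the root of $u+d$ with $\eta[0]=3$. Truncate $\eta$ after the term with $d^N$ and add $d^N/100$. This shift lies in $\Q[d]$ and satisfies condition (i) of Proposition~\ref{prop:conv}. The largest modulus of the complex parts of the ratios is $19/219$.

However, every shift satisfying (i) is a $\kappa$-approximation of an eigenvalue for some real $\kappa$, and so satisfies \eqref{eq:star} with $(t,\tau)=(d,d^N)$. For $N>\deg\Phi$ the sign of $\Phi(d,d^N)$ in $\R$ is that of the lowest term of $\Phi$. By Lemma~\ref{lem:twoscale}, a fixed radical program with constants in $\Q(i)$ therefore fails to produce such a shift for all large $N$. The same construction, with $a=7$ and $a=9$ in \eqref{eq:family}, works for $n=19$ and $n=23$.
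\end{example}

\end{document}
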